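\documentclass[a4paper,11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate,hyperref}
\numberwithin{equation}{section}
\def\bR{\mathbb{R}}
\def\bE{\mathbb{E}}
\def\bP{\mathbb{P}}
\def\cT{\mathcal{T}}
\def\cG{\mathcal{G}}
\def\cZ{\mathcal{Z}}
\def\cE{\mathcal{E}}
\def\one{\mathbf{1}}
\def\eps{\varepsilon}
\def\op{\mathrm{op}}
\def\limlaw{\stackrel{\mathcal D}{\rightarrow}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{Spin Covariance Fluctuations in the SK Model with General Disorder in the Open de Almeida--Thouless Region}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the asymptotic law of the rescaled spin covariances $\sqrt N\langle\sigma_i;\sigma_j\rangle$ in the Sherrington--Kirkpatrick model under the strict de Almeida--Thouless condition. The couplings are i.i.d., centered, of variance $t/N$, and otherwise only subject to Lindeberg's condition. This covers every fixed disorder law with two moments and every Erd\H{o}s--R\'enyi dilution of it with diverging degree. We show that the covariance is asymptotically distributed as a sum of independent path weights, and that the same law describes the empirical distribution of the covariances in a single sample. The limiting second moment is universal, but the limit law is not. For Gaussian couplings it is the law found by Hanen at sufficiently high temperature. For mean degree $N^\gamma$ it jumps whenever $1/\gamma$ crosses an integer, and it contains a compound Poisson term at $\gamma=1/2,1/3,\dots$
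\end{abstract}

\section{Introduction}

We study the Sherrington--Kirkpatrick (SK) model \cite{SK} with Hamiltonian
\[ H_N(\sigma)=\sum_{1\le i<j\le N}g_{ij}\sigma_i\sigma_j+h\sum_{i=1}^N\sigma_i,\qquad \sigma\in\{-1,1\}^N, \]
where $h\in\bR$ and the couplings $g_{ij}=g_{ji}$ are i.i.d.\ copies of a random variable $g$ whose law may depend on $N$. We set $g_{ii}=0$. Our only assumption on $g$ is that, for a fixed $t>0$,
\begin{equation}\label{eq:lind}
Eg=0,\qquad Eg^2=\frac tN,\qquad \lim_{N\to\infty}N\,Eg^2\one_{\{|g|>\eps\}}=0\quad\text{for all }\eps>0.
\end{equation}
The symbol $\bE$ stands for the average over the disorder $(g_{ij})$, and $E$ for the average over auxiliary variables that are independent of it. With $\langle\cdot\rangle$ the Gibbs average for the weights $e^{H_N(\sigma)}$, the magnetizations and spin covariances are
\[ m_i=\langle\sigma_i\rangle,\qquad m_{ij}=\langle\sigma_i\sigma_j\rangle-\langle\sigma_i\rangle\langle\sigma_j\rangle. \]

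Let $Z$ be standard Gaussian. For $h\ne0$, let $q$ be the unique solution of $q=E\tanh^2(h+\sqrt{tq}Z)$, and let $q=0$ for $h=0$. Put
\[ D=\sech^2(h+\sqrt{tq}Z),\qquad \mu=ED^2. \]
The inequality $t\mu<1$ is the strict de Almeida--Thouless (AT) condition \cite{AT}. For Gaussian couplings and sufficiently small $t$, Hanen \cite{H} proved that
\begin{equation}\label{eq:hanen}
\sqrt N m_{12}\limlaw D\widetilde D\,\sqrt{\frac{t}{1-t\mu}}\,Z_1 .
\end{equation}
Here and below $\widetilde D$ is a copy of $D$, $Z_1$ is standard Gaussian, and auxiliary variables with different names are independent. Brennecke, Schertzer and Van Dam \cite[Theorem 1]{BSV} reproved \eqref{eq:hanen} under the same hypotheses by expanding $m_{12}$ in self-avoiding paths, and they asked whether it holds whenever $t\mu<1$.

We find the law of $\sqrt Nm_{12}$ for all $t\mu<1$ and all couplings obeying \eqref{eq:lind}. To describe it, let $g_0,g_1,\dots$ be copies of $g$ and $D_1,D_2,\dots$ copies of $D$. Let $T_0,T_1,\dots$ be independent, where
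\[ T_n\ \text{ is a sum of $N^n$ independent copies of }\ \sqrt N\,g_0D_1g_1\cdots D_ng_n . \]
Then $T_n$ is centered with variance $t(t\mu)^n$, so $\cT_N=\sum_{n\ge0}T_n$ converges in $L^2$ if $t\mu<1$.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:lind} and $t\mu<1$. Then, for every bounded Lipschitz function $f:\bR\to\bR$,
\begin{equation}\label{eq:main}
\lim_{N\to\infty}\bE\,\bigg|\binom N2^{-1}\sum_{i<j}f\big(\sqrt Nm_{ij}\big)-Ef\big(D\widetilde D\,\cT_N\big)\bigg|^2=0 .
\end{equation}
In particular, $\bE f(\sqrt Nm_{12})-Ef(D\widetilde D\,\cT_N)\to0$. Moreover,
\begin{equation}\label{eq:second}
\lim_{N\to\infty}N\,\bE m_{12}^2=\frac{t\mu^2}{1-t\mu}.
\end{equation}
\end{theorem}

The standard examples give explicit limits. Set $v_\ell=t(t\mu)^\ell/(1-t\mu)$.

\begin{cor}\label{cor}
Assume $t\mu<1$. Let $\xi$ have a fixed law with $E\xi=0$ and $E\xi^2=1$, and let $d=d_N\le N$ tend to infinity. Let $g=\sqrt{t/d}\,\xi$ with probability $d/N$, and $g=0$ otherwise.
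\begin{enumerate}[(a)]
\item If $d=N$, then $\sqrt Nm_{12}\limlaw D\widetilde D\,(\sqrt t\,\xi+\sqrt{v_1}\,Z_1)$.
\item If $d^\ell/N\to0$ and $d^{\ell+1}/N\to\infty$ for an integer $\ell\ge1$, then $\sqrt Nm_{12}\limlaw D\widetilde D\sqrt{v_\ell}\,Z_1$.
\item If $d^\ell/N\to c\in(0,\infty)$ for an integer $\ell\ge2$, then
\[ \sqrt Nm_{12}\limlaw D\widetilde D\Big(\sqrt{t^\ell/c}\,\sum_{p=1}^{\mathcal N}\omega_p+\sqrt{v_\ell}\,Z_1\Big). \]
Here $\mathcal N$ is Poisson with mean $c$, and the $\omega_p$ are i.i.d.\ copies of $\xi_1\cdots\xi_\ell\, D_1\cdots D_{\ell-1}$, the $\xi_i$ being copies of $\xi$.
\item If $d=N^{o(1)}$, then $\sqrt Nm_{12}\to0$ in probability.
\end{enumerate}
\end{cor}

\noindent\textbf{Remarks:}
\begin{enumerate}[1)]
\item For Gaussian $\xi$, part (a) is \eqref{eq:hanen} for all $t\mu<1$. This answers the question in \cite[Remark 2]{BSV}. In general the law of $\xi$ survives in the limit, as it does for entries of functions of Wigner matrices \cite{PRS}.
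\item In (b) and (c), paths with fewer than $\ell$ edges between two given vertices are typically absent. They drop out of the limit law but still contribute to \eqref{eq:second}. In particular, $Nm_{12}^2$ is not uniformly integrable in cases (b)--(d), so the limit cannot be found by computing moments.
\item For Gaussian couplings, Lopatto \cite{L} proved replica symmetry up to the AT line. Kusuoka and Nakajima \cite{KN} then obtained concentration and a central limit theorem for the overlap when $h>0$ and $t\mu<1$. They also computed the limit of $N^{-1}\sum_{i,j}\bE m_{ij}^2$, which corresponds to the Gaussian case of \eqref{eq:second}. We use their large deviation bound for the overlap, recalled in \eqref{eq:KN}. For Gaussian couplings with $h=0$, see also \cite{BSXY}. Universality of the free energy goes back to \cite{CH,C} and, for large degree, to \cite{GT}.
\item We obtain no rates of convergence, and we make no claim for $t\mu\ge1$ or for bounded degree.
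\end{enumerate}

Let us explain the result and its proof. Write $m=(m_i)$ and $M=(m_{ij})$, and let $e_k$ be the standard basis vectors. A prime marks quantities of the cavity system, from which spin $1$ has been deleted; $m'$ and $M'$ are padded with zeros. Put
\[ a=(g_{1k})_{k=1}^N,\qquad u=h+a\cdot m',\qquad D_*=\sech^2u, \]
and let $\bE_a$ be the average over $a$ alone. The starting point, as in \cite{ABSY,BSV}, is the cavity equation
\[ Me_1\approx D_*(e_1+M'a). \]
Iterating it produces the path expansion of \cite{BSV}, in which each of the roughly $N^n$ paths from $1$ to $2$ with $n$ inner vertices carries a coupling on each edge and a factor of type $D$ on each vertex. Theorem \ref{thm:main} says that these weights, apart from the two endpoint factors, may be treated as independent.

The error estimates in \cite{BSV} rely on It\^o calculus and on the bound $\bE m_{12}^4\le CN^{-2}$, which is false under \eqref{eq:lind} by Remark 2. We work with second moments only, and we apply the cavity equation once rather than iterating it. First we show that its error is small \emph{relative to} the Frobenius norm $\|M\|_F$. This norm is then determined by a self-consistent equation. The outcome is the following statement, proved in Section \ref{sec:cav}.

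\begin{prop}\label{prop:cav}
Assume \eqref{eq:lind} and $t\mu<1$. Then
\begin{equation}\label{eq:cav}
\bE|Me_1-D_*(e_1+M'a)|^2\to0,\qquad \frac1N\bE\|M-M'\|_F^2\to0,\qquad \bE|Me_1|^2\to\frac{\mu}{1-t\mu}.
\end{equation}
Moreover, uniformly over $1$-Lipschitz functions $f$ on $[0,1]$,
\begin{equation}\label{eq:lln}
\bE\Big|\frac1N\sum_{k}f(m_{kk})-Ef(D)\Big|^2+\bE\Big|\frac1{N-1}\sum_{k\ge2}f(m'_{kk})-Ef(D)\Big|^2\to0 .
\end{equation}
\end{prop}

The second step is to find the law of $\sqrt N(M'a)_2$. For sparse $a$, this law is sensitive to the rare entries of $M'$ that are much larger than $N^{-1/2}$. We control these entries on all scales at once through a Fourier transform of the columns of $M$, on which the cavity equation acts as a contraction with factor $t\mu$. Section \ref{sec:law} contains this argument and the proof of the next proposition.

\begin{prop}\label{prop:law}
Assume \eqref{eq:lind} and $t\mu<1$. For every bounded continuous $F:\bR^2\to\bR$,
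\[ \bE\,\Big|\bE_aF\big(a\cdot m',\sqrt N(M'a)_2\big)-EF\big(\sqrt{tq}Z,\,m_{22}'\cT_N\big)\Big|\to0 . \]
\end{prop}

The theorem and its corollary follow quickly from these two propositions.

\begin{proof}[Proof of Theorem \ref{thm:main}]
We have $\bE|Me_1|^2=\bE m_{11}^2+(N-1)\bE m_{12}^2$, and $\bE m_{11}^2\to\mu$ by \eqref{eq:lln}. So \eqref{eq:second} follows from \eqref{eq:cav}.

By \eqref{eq:cav} and the symmetry between the sites $2,\dots,N$, we have $N\,\bE|m_{12}-D_*(M'a)_2|^2\to0$. Prop.\ \ref{prop:law} with $F(y,z)=f(z\sech^2(h+y))$ therefore gives
\[ \bE\big|\bE_af(\sqrt Nm_{12})-f_N(m_{22}')\big|\to0,\qquad\text{where }f_N(z)=Ef(z\widetilde D\cT_N). \]
The functions $f_N$ are bounded and Lipschitz uniformly in $N$. Let $X$ be the difference inside the absolute value in \eqref{eq:main}, and define $X'$ likewise with the average of $f(\sqrt Nm'_{ij})$ over $2\le i<j$. Then $|X-X'|\le C\|M-M'\|_F/\sqrt N+C/N$. Using symmetry in the first and last steps,
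\begin{align*}
\bE X^2&=\bE X\big(f(\sqrt Nm_{12})-Ef_N(D)\big)=\bE X'\big(f_N(m_{22}')-Ef_N(D)\big)+o(1)\\
&=\bE X'\Big(\frac1{N-1}\sum_{k\ge2}f_N(m'_{kk})-Ef_N(D)\Big)+o(1).
\end{align*}
This tends to zero by \eqref{eq:lln}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Condition \eqref{eq:lind} holds because $d\to\infty$. Put $c_n=d^{n+1}/N$. Then $T_n$ is $\sqrt{t^{n+1}/c_n}$ times a sum of i.i.d.\ copies of $\xi_0D_1\xi_1\cdots D_n\xi_n$, and the number of terms is binomial with $N^n$ trials and mean $c_n$. If $c_n\to0$, then $T_n\to0$ in probability. If $c_n\to\infty$, then $T_n$ is asymptotically Gaussian with variance $t(t\mu)^n$. If $n\ge1$ and $c_n\to c$, the number of terms is asymptotically Poisson. In case (a), $T_0$ has the law of $\sqrt t\,\xi$. Since $\sum_{n\ge n_0}T_n$ has variance $v_{n_0}$ for every $N$, we may pass to the limit term by term.
\end{proof}

\section{Notation and Auxiliary Results}\label{sec:aux}

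From now on we assume \eqref{eq:lind} and $t\mu<1$, and $N$ is large. Constants $c,C>0$ do not depend on $N$. We write $o_{L^1}(\cdot)$ for errors that are small in $L^1$, and $\preceq$ for the order of symmetric matrices. If $-A\preceq B\preceq A$, then $\|B\|_F\le\|A\|_F$, because $\tr(A-B)(A+B)\ge0$.

Choose $\eps_N\to0$ so slowly that $NEg^2\one_{\{|g|>\eps_N\}}\le\eps_N^3$. An edge $\{i,j\}$ is called \emph{strong} if $|g_{ij}|>\eps_N$. This has probability at most $\eps_N/N$. By Chernoff's bound, the set $K$ of endpoints of strong edges satisfies
\begin{equation}\label{eq:K}
\bP(|K|>\eta N)\le e^{-c(\eta)N}\qquad\text{for every fixed }\eta>0.
\end{equation}
Let $\bar g$ be $g$ conditioned on $|g|\le\eps_N$. Since $NE|g|\one_{\{|g|>\eps_N\}}\le\eps_N^2$,
\begin{equation}\label{eq:gbar}
|\bar g|\le\eps_N,\qquad E\bar g=o(1/N),\qquad E\bar g^2=(t+o(1))/N .
\end{equation}
The same relations hold for $\hat g=g\one_{\{|g|\le\eps_N\}}$.

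Let $R_{12}=\sigma^1\cdot\sigma^2/N$ be the overlap of two replicas, and $A_\delta=\{|R_{12}-q|\ge\delta\}$. For \emph{Gaussian} couplings with $h>0$ and $t\mu<1$, it is shown in \cite[Eq.\ (1.17) and Section 3]{KN} that for every $\delta>0$ there are $c,C>0$ with
\begin{equation}\label{eq:KN}
\bE\langle\one_{A_\delta}\rangle\le Ce^{-cN}.
\end{equation}
The case $h<0$ follows by flipping all spins. We begin by extending this bound.

\begin{lemma}\label{lm:overlap}
The bound \eqref{eq:KN} holds under \eqref{eq:lind} for all $t>0$ and $h\in\bR$ with $t\mu<1$. It also holds for the cavity system.
\end{lemma}

\begin{proof}
We only use \eqref{eq:K} and \eqref{eq:gbar}, so the argument covers the cavity system as well. For a nonempty set $A$ of pairs of configurations let $F_A=\log\sum_Ae^{H_N(\sigma^1)+H_N(\sigma^2)}$, and write $F$ if $A$ contains all pairs. For Gaussian couplings,
\begin{equation}\label{eq:gap}
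\bE F_{A_\delta}\le\bE F-cN .
\end{equation}
For $h\neq0$ this is \eqref{eq:KN} with Jensen's inequality. For $h=0$ we have $t<1$, and $\bE F=N(2\log2+t/2)+o(N)$ by \cite{ALR}. On the other hand,
\[ \bE e^{F_{A_\delta}}\le e^{tN/2}\sum_{A_\delta}e^{tNR_{12}^2/2}\le(N+1)\,4^Ne^{tN/2}e^{-(1-t)\delta^2N/2}, \]
which gives \eqref{eq:gap} again.

Next consider the Hamiltonian $\hat H$ with the truncated couplings $\hat g_{ij}$. The first three derivatives of $F_A$ in a coupling are bounded by a universal constant. Replacing the couplings one at a time as in \cite{C}, we see that $\bE F_A$ differs from its Gaussian value by at most
\[ CN^2\big(|E\hat g|+|E\hat g^2-t/N|+E|\hat g|^3+N^{-3/2}\big)=o(N). \]
When the couplings are revealed one at a time, the martingale increments of $F_A$ are bounded by $2(|\hat g_{ij}|+E|\hat g|)$. Hence $\bE e^{\lambda(F_A-\bE F_A)}\le e^{C\lambda^2N}$ for $|\lambda|\le1$. By \eqref{eq:gap}, there is $c_0>0$ such that $\langle\one_{A_\delta}\rangle_{\hat H}\le e^{-c_0N}$ outside an event of exponentially small probability.

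It remains to restore the strong edges. Fix $\eta\in(0,1)$. If $\sigma$ and $\tau$ differ in at most $\eta N$ sites, then $\hat H(\sigma)-\hat H(\tau)$ consists of at most $\eta N^2$ independent terms $\pm2\hat g_{ij}$ and a field term bounded by $2|h|\eta N$. So $\bE\exp(\eta^{-1/2}(\hat H(\sigma)-\hat H(\tau)))\le e^{CN}$ for large $N$, with $C$ independent of $\eta$. By a union bound, with probability at least $1-e^{-N}$, all such pairs satisfy $|\hat H(\sigma)-\hat H(\tau)|\le C\sqrt\eta N$.

Suppose that this holds and that $|K|\le\eta N$. As $H_N-\hat H$ depends only on the spins in $K$, the marginals of the two Gibbs measures outside $K$ have ratio at most $e^{4C\sqrt\eta N}$. Changing the spins in $K$ moves $R_{12}$ by at most $2\eta$. Thus, if $2\eta\le\delta$,
\[ \langle\one_{A_{2\delta}}\rangle\le e^{8C\sqrt\eta N}\langle\one_{A_\delta}\rangle_{\hat H}. \]
We conclude by taking $8C\sqrt\eta<c_0$ and using \eqref{eq:K}.
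\end{proof}

In the rest of this section, $\langle\cdot\rangle$, $m$ and $M$ denote the average, mean and covariance matrix of an arbitrary probability measure $\pi$ on $\{-1,1\}^n$, $n\le N$. We write $x=\sigma^1-m$ and $y=\sigma^2-m$ for two centered replicas, and
\begin{equation}\label{eq:S}
S=\big(1+\|M\|_F^2/N\big)^{1/2}.
\end{equation}
Note that $\langle(x\cdot y)^2\rangle=\|M\|_F^2$. Given a sequence $\delta_N\to0$, we call $\pi$ \emph{regular} if
\[ \big||m|^2/N-q\big|\le\delta_N\qquad\text{and}\qquad\pi^{\otimes2}\big(|x\cdot y|+|m\cdot x|+|m\cdot y|>\delta_NN\big)\le N^{-2}. \]
Regular measures satisfy $S=o(\sqrt N)$. All error terms below are uniform over regular $\pi$.

We fix $\delta_N$ such that
\begin{equation}\label{eq:reg}
\bP\big(\langle\cdot\rangle'\text{ is regular}\big)\ge1-N^{-4}.
\end{equation}
This is possible by Lemma \ref{lm:overlap}. Indeed, if $\delta$ tends to zero slowly enough, then $\langle\one_{A_\delta}\rangle'\le N^{-4}$ with probability at least $1-N^{-4}$. In that case $|m'|^2/N=q+o(1)$. Averaging over $\sigma^2$ and using Markov's inequality, we also get $m'\cdot\sigma^1/N=q+o(1)$ outside a set of Gibbs measure $N^{-3}$. These facts imply regularity.

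The next lemma replaces Gaussian integration by parts. We abbreviate $[f]=Ef(h+\sqrt{tq}Z)$.

\begin{lemma}\label{lm:quad}
Let $a\in\bR^n$ have independent coordinates.
\begin{enumerate}[(a)]
\item Suppose that $|Ea_k|+Ea_k^2\le C/N$ and $Ea_k^2\min(1,|a_k|)=o(1/N)$, uniformly in $k$. If $\chi:\bR^n\to[0,C]$ is $C$-Lipschitz in each coordinate, then for every matrix $B$
\[ E\chi(a)|Ba|^2\le C'\big((E\chi(a))^{1/2}+o(1)\big)\|B\|_F^2/N . \]
\item Suppose that the $a_k$ are copies of $g$ and $\pi$ is regular. Then $u=h+a\cdot m$ converges in law to $h+\sqrt{tq}Z$. If $f$ and its first three derivatives are bounded, then
\[ Ef(u)a=\frac tN[f']m+o(N^{-1/2}),\qquad Ef(u)aa^T=\frac tN[f]I+\frac{t^2}{N^2}[f'']mm^T+o(N^{-1}) \]
in Euclidean norm and in operator norm, respectively.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Summing over the rows of $B$, it suffices to bound $E\chi(a)(w\cdot a)^2$ for a unit vector $w$. Put $\tilde a=a-Ea$. Both $(w\cdot Ea)^2$ and the $L^2$ norm of $\sum_{k\ne l}w_kw_l\tilde a_k\tilde a_l$ are $O(1/N)$, so Cauchy--Schwarz handles these terms. For the diagonal terms use $\tilde a_k^2\le2a_k^2+O(N^{-2})$, and let $\chi_k$ be $\chi$ evaluated at $a_k=0$. Then
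\[ E\chi a_k^2\le E\chi_k\,Ea_k^2+CEa_k^2\min(1,|a_k|),\qquad E\chi_k\le E\chi+O(N^{-1/2}). \]

(b) The first claim is Lindeberg's theorem. Let $u_k$ and $u_{kl}$ be $u$ without the terms of index $k$, respectively $k$ and $l$. Since $a$ is centered, \eqref{eq:lind} gives, uniformly in $k\neq l$,
\begin{align*}
Ea_kf(u)&=m_kEa_k^2\int_0^1f'(u_k+ra_km_k)\,dr=\frac tN[f']m_k+o(N^{-1}),\\
Ea_ka_lf(u)&=m_km_lEa_k^2a_l^2\int_0^1\!\!\int_0^1f''(u_{kl}+ra_km_k+r'a_lm_l)\,dr\,dr'\\
&=\frac{t^2}{N^2}[f'']m_km_l+o(N^{-2}),
\end{align*}
as well as $Ea_k^2f(u)=(t[f]+o(1))/N$. The operator norm of the symmetric error matrix is at most its largest absolute row sum.
\end{proof}

We now estimate the response of $\pi$ to a small random field. For $a\in\bR^n$, let $m[a]$ and $M[a]$ be the mean and covariance of the measure proportional to $e^{a\cdot\sigma}\pi(\sigma)$. Put $\cZ[a]=\langle e^{a\cdot x}\rangle$, so that $\cZ[a]\ge1$ by Jensen's inequality.

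\begin{lemma}\label{lm:tilt}
Let $a,a^1,a^2,\ldots\in\bR^n$ be independent vectors with i.i.d.\ coordinates distributed as $\bar g$.
\begin{enumerate}[(a)]
\item For every $\pi$, $r\ge1$ and $\tau\in\{-1,1\}^r$, we have $E\big|m[\sum_{i\le r}\tau_ia^i]-m\big|^2\le C^rS^2$.
\item If $\pi$ is regular, then
\[ E\big|m[\pm a]-m\mp Ma+tMm/N\big|^2=o(S^2), \]
and both $\log(\cZ[a]/\cZ[-a])$ and $\|M[\pm a]-M\|_F/(\sqrt NS)$ tend to zero in probability.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\beta,\gamma\in\bR^n$ write $A=\beta\cdot x$, $B=\beta\cdot y$ and $\Gamma=\sum_k\gamma_kx_ky_k$. We have $\langle A^2\rangle\le|\beta|^2\|M\|_F$ and $\langle\Gamma^2\rangle=\sum_{k,l}\gamma_k\gamma_lM_{kl}^2\le|\gamma|_\infty^2\|M\|_F^2$. By Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
\big\langle|x\cdot y|\,(|AB|+|\Gamma|)\big\rangle\le\big(|\beta|^2+|\gamma|_\infty\big)\|M\|_F^2 .
\end{equation}

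(a) The function $\Lambda(z)=\sum_{i\le r}\log Ee^{\tau_i\bar gz}$ is bounded by $Cr/N$ on $[-4,4]$. Since $x_k$ and $y_k$ take only the values $\pm1-m_k$, we can write
\[ \Lambda(x_k+y_k)=\alpha_k+\beta_k(x_k+y_k)+\gamma_kx_ky_k \]
with coefficients bounded by $Cr/N$. As $\cZ\ge1$, the quantity to be estimated is at most
\[ E\big|\langle xe^{\sum_i\tau_ia^i\cdot x}\rangle\big|^2=e^{\sum_k\alpha_k}\big\langle(x\cdot y)e^{A+B+\Gamma}\big\rangle . \]
Because $\langle x\rangle=\langle y\rangle=0$, we may replace $e^{A+B+\Gamma}$ by $(e^A-1)(e^B-1)+e^{A+B}(e^\Gamma-1)$. This is bounded by $C^r(|AB|+|\Gamma|)$, and \eqref{eq:cs} applies.

(b) Since $-\bar g$ also satisfies \eqref{eq:gbar}, it suffices to treat the upper sign. We have the exact identity $e^{a_kx_k}=p_k(1+b_kx_k)$, where
\begin{align*}
p_k&=\langle e^{a_kx_k}\rangle=1+\tfrac12(1-m_k^2)a_k^2+O(|a_k|^3),\qquad p_k\ge1,\\
b_k&=\frac{\tanh a_k}{1+m_k\tanh a_k}=a_k-m_ka_k^2+O(|a_k|^3).
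\end{align*}
Set $P=\prod_kp_k$ and $W(x)=\prod_k(1+b_kx_k)$. Then $\cZ[a]=P\langle W\rangle$ and $1\le EP^2\le C$. Let $\widetilde E[\,\cdot\,]=E[P^2\,\cdot\,]/EP^2$, so that $E\le C\widetilde E$ on nonnegative variables. Under $\widetilde E$ the $a_k$ are still independent and satisfy \eqref{eq:gbar}. We now choose
\[ \beta_k=\widetilde Eb_k=\frac{-tm_k+o(1)}N,\qquad\gamma_k=\widetilde Eb_k^2=\frac{t+o(1)}N . \]
Then $A,B,\Gamma$ are bounded. By regularity, they are $o(1)$ outside a set of $\pi^{\otimes2}$-measure $N^{-2}$. Independence gives, up to errors $O(1/N)$,
\begin{gather*}
\widetilde EW(x)=e^A,\qquad\widetilde EW(x)W(y)=e^{A+B+\Gamma},\\
\widetilde EW(x)(b\cdot y)=e^A(B+\Gamma),\qquad\widetilde E(b\cdot x)(b\cdot y)=AB+\Gamma .
\end{gather*}
So $\widetilde E(W(x)-1)(W(y)-1)$ is bounded, and it is $o(1)$ outside the exceptional set. Integrating it against $1$ and against $(x\cdot y)^2$ yields
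\begin{equation}\label{eq:W}
\widetilde E(\langle W\rangle-1)^2=o(1),\qquad\widetilde E\|\langle xx^TW\rangle-M\|_F^2=o(NS^2).
\end{equation}
For the remainder $U(x)=W(x)-1-b\cdot x$, the same formulas give
\begin{align*}
\widetilde EU(x)U(y)={}&(e^A-1-A)(e^B-1-B)+\Gamma(e^A-1)(e^B-1)\\
&+e^{A+B}(e^\Gamma-1-\Gamma)+O(1/N).
\end{align*}
Outside the exceptional set, this is bounded by $o(1)(|AB|+|\Gamma|)+C/N$. By \eqref{eq:cs},
\begin{equation}\label{eq:U}
\widetilde E|\langle xU\rangle|^2=\big\langle(x\cdot y)\widetilde EU(x)U(y)\big\rangle\le o(S^2)+C(\|M\|_F+1)/N=o(S^2).
\end{equation}

Since $m[a]-m=(Mb+\langle xU\rangle)P/\cZ[a]$, we have
\[ E|m[a]-m-Mb|^2\le C\widetilde E|\langle xU\rangle|^2+C\widetilde E\chi|Mb|^2,\qquad\chi=\big(\cZ[a]^{-1}-P^{-1}\big)^2 . \]
Here $\chi\le\min(1,(\langle W\rangle-1)^2)$. It is Lipschitz in each $a_k$, because $\cZ[a],P\ge1$ and their logarithms are $2$-Lipschitz in $a_k$. Under both $E$ and $\widetilde E$, the vector $b-a+tm/N$ has independent coordinates with means and variances $o(1/N)$. Its image under $M$ therefore has second moment $o(S^2)$. Also $|Mm|/N\le S$. Lemma \ref{lm:quad}(a) and \eqref{eq:W} now show that $\widetilde E\chi|Mb|^2=o(S^2)$. With \eqref{eq:U}, this proves the estimate for $m[a]$.

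By \eqref{eq:W}, $\log\cZ[a]-\frac12\sum_k(1-m_k^2)a_k^2\to0$ in probability, and the sum is even in $a$. This proves the second claim. The last one follows from \eqref{eq:W} and
\[ M[a]=\langle xx^TW\rangle/\langle W\rangle-(m[a]-m)(m[a]-m)^T, \]
since $E|m[a]-m|^2\le CS^2=o(\sqrt NS)$.
\end{proof}

\section{Derivation of the Cavity Representation}\label{sec:cav}

We return to the Gibbs measure. Define $S$ and $S'$ from $M$ and $M'$ by \eqref{eq:S}, and put
\[ s^2=\bE S^2=1+\bE|Me_1|^2,\qquad\hat m=m/\sqrt N,\qquad\hat m'=m'/\sqrt N . \]
At this point we do not know that $s$ is bounded. We do have $S^2,S'^2\le N+1$. By \eqref{eq:reg}, the event that the cavity measure is not regular is thus negligible in all expectations below, and we discard it without further mention.

\begin{lemma}\label{lm:rel}
We have
\begin{gather*}
\bE|Me_1-D_*(e_1+M'a)|^2=o(s^2),\qquad\bE\|M-M'\|_F^2=o(Ns^2),\\
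\bE S'^2\big(|m_1-\tanh u|^2+|\hat m-\hat m'|^2\big)=o(s^2).
\end{gather*}
\end{lemma}

\begin{proof}
Let $\cG$ be the event that no edge at vertex $1$ is strong. It is independent of the cavity system and has probability $1-o(1)$. Write $\bE_\cG$ for the average over $a$ conditioned on $\cG$.

\emph{Step 1: comparison of system sizes.} The marginal of the spins $2,\dots,N$ has density $\kappa/\langle\kappa\rangle'$ with respect to $\langle\cdot\rangle'$, where $\kappa(\sigma)=\cosh(h+a\cdot\sigma)\ge1$. Let $M^-$ be its covariance matrix, which is a block of $M$. A variance is the least mean square deviation from a constant, so with $x=\sigma-m'$
\begin{equation}\label{eq:sandwich}
M'/\langle\kappa\rangle'\preceq M^-\preceq\langle xx^T\kappa\rangle' .
\end{equation}
By \eqref{eq:gbar}, $\bE_\cG\kappa(\sigma)^4\le C$ for every $\sigma$. The lower bound and Jensen's inequality give $\bE_\cG\|M\|_F^2\ge c\|M'\|_F^2$. The same argument applies to every system with fewer spins. If a superscript $(B)$ indicates that the spins in $B$ are deleted, it follows that
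\begin{equation}\label{eq:sizes}
\bE(S^{(B)})^2\le C^{|B|}s^2 .
\end{equation}

\emph{Step 2: the event $\cG$.} We apply Lemma \ref{lm:tilt} to $\pi=\langle\cdot\rangle'$. Put $v=(m[a]-m[-a])/2$ and $w_\pm=(1\pm m_1)/2$. Conditioning on $\sigma_1$ gives
\begin{gather*}
m_1=\tanh\Big(u+\frac12\log\frac{\cZ[a]}{\cZ[-a]}\Big),\qquad m=m_1e_1+w_+m[a]+w_-m[-a],\\
M=m_{11}(e_1+v)(e_1+v)^T+w_+M[a]+w_-M[-a].
\end{gather*}
In particular $Me_1=m_{11}(e_1+v)$, which is the basic identity of \cite{ABSY}. By Lemma \ref{lm:tilt},
\[ \bE_\cG|m_1-\tanh u|^2=o(1),\quad\bE_\cG|m-m'|^2\le CS'^2=o(N),\quad\bE_\cG|v-M'a|^2=o(S'^2). \]
The function $\chi=(m_{11}-D_*)^2$ is bounded and Lipschitz in each $a_k$, and $\bE_\cG\chi=o(1)$. Lemma \ref{lm:quad}(a) thus gives
\[ \bE_\cG|Me_1-D_*(e_1+M'a)|^2=o(S'^2). \]
Next, $\bE_\cG|e_1+v|^2\le CS'^2=o(\sqrt NS')$. So Lemma \ref{lm:tilt}(b) shows that $\|M-M'\|_F/(\sqrt NS')\to0$ in probability under $\bE_\cG$. The upper bound in \eqref{eq:sandwich} yields
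\[ \|M\|_F^2\le2N+\langle(x\cdot y)^2\kappa(\sigma^1)\kappa(\sigma^2)\rangle', \]
and Minkowski's inequality gives $\bE_\cG\|M\|_F^4\le C(NS'^2)^2$. Hence $\bE_\cG\|M-M'\|_F^2=o(NS'^2)$. In view of \eqref{eq:sizes}, all three claims hold on $\cG$.

\emph{Step 3: the event $\cG^c$.} It suffices to show that each of $S'^2$, $|M'a|^2$, $S^2$ and $|Me_1|^2$ has integral $o(s^2)$ over $\cG^c$. For $S'^2$ this follows from independence. For $|M'a|^2$ it follows from $\|\bE aa^T\one_{\cG^c}\|_\op=o(1/N)$, which one obtains from \eqref{eq:gbar} by subtracting $\bE aa^T\one_\cG$ from $\bE aa^T$. By symmetry and \eqref{eq:K},
\[ \bE S^2\one_{\cG^c}=\bE S^2|K|/N=o(s^2). \]

For the last term, let $\mathcal C$ be the component of $1$ in the graph of strong edges. Counting spanning trees gives, for $r\ge2$,
\[ \bP(|\mathcal C|=r)\le\binom N{r-1}r^{r-2}(\eps_N/N)^{r-1}\le(C\eps_N)^{r-1}. \]
Given $\mathcal C=B$, the couplings between $B$ and $B^c$ are i.i.d.\ copies of $\bar g$. The couplings inside $B^c$ are independent of them and keep their original law. Take $\pi=\langle\cdot\rangle^{(B)}$ and $a^\tau_k=\sum_{i\in B}\tau_ig_{ik}$ for $k\notin B$. Conditioning on the spins in $B$, we find
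\[ (m_{1k})_{k\notin B}=\big\langle(\sigma_1-m_1)(m[a^{\sigma_B}]-m^{(B)})\big\rangle . \]
Therefore $|Me_1|^2\le|B|+\sum_{\tau\in\{-1,1\}^B}|m[a^\tau]-m^{(B)}|^2$. Lemma \ref{lm:tilt}(a) and \eqref{eq:sizes} give
\[ \bE|Me_1|^2\one_{\cG^c}\le\sum_{r\ge2}(C\eps_N)^{r-1}C^rs^2=o(s^2).\qedhere \]
\end{proof}

\begin{proof}[Proof of Prop.\ \ref{prop:cav}]
We first show that $M$ is relatively small in the direction of $m$. Put $\rho=\hat m\cdot M\hat m/\sqrt N\in[0,S]$. Then $|M\hat m|^2/N\le S\rho$, and likewise for the cavity system. We have
\[ |S-S'|\le\|M-M'\|_F/\sqrt N,\qquad|\rho-\rho'|\le\|M-M'\|_F/\sqrt N+2S'|\hat m-\hat m'|, \]
so both differences are $o(s)$ in $L^2$. Let $f=\tanh\cdot\sech^2$. Symmetry, Lemma \ref{lm:rel} with Cauchy--Schwarz, and Lemma \ref{lm:quad}(b) give in turn
\begin{align*}
\bE S\rho&=\bE\,S\,m_1\,\hat m\cdot Me_1=\bE\,S'f(u)\,a\cdot M'\hat m'+o(s^2)\\
&=t[f']\,\bE S'\rho'+o(s^2)=t[f']\,\bE S\rho+o(s^2).
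\end{align*}
Since $f'=\sech^4-2\tanh^2\sech^2$, we have $t[f']\le t\mu<1$. Hence
\begin{equation}\label{eq:rho}
\bE|M'\hat m'|^2/N\le\bE S'\rho'=o(s^2).
\end{equation}

Let $0\preceq Q'\preceq I$ be any matrix that depends only on the cavity system. Apply Lemma \ref{lm:quad}(b) with $f=\sech^4$, and use \eqref{eq:rho} for the rank one term. This gives
\begin{equation}\label{eq:Q}
\bE D_*^2\,a\cdot M'Q'M'a=\frac{t\mu}N\,\bE\tr(M'Q'M')+o(s^2).
\end{equation}
For $Q'=I$ we obtain, with Lemma \ref{lm:rel},
\[ s^2-1=\bE D_*^2(1+|M'a|^2)+o(s^2)=\mu+t\mu(s^2-1)+o(s^2). \]
Thus $s$ is bounded and $s^2-1\to\mu/(1-t\mu)$. Now \eqref{eq:cav} follows from Lemma \ref{lm:rel}.

For \eqref{eq:lln} we may assume that $f$ is real and $Ef(D)=0$. Let $X$ and $X'$ be the two averages in \eqref{eq:lln}. Then $X-X'\to0$ in $L^2$ by \eqref{eq:cav}. Symmetry and Lemma \ref{lm:rel} give
\[ \bE X^2=\bE Xf(m_{11})=\bE X'\,\bE_af(D_*)+o(1). \]
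By Lemma \ref{lm:quad}(b), this tends to zero uniformly in $f$.
\end{proof}

By symmetry, \eqref{eq:cav} implies
\begin{equation}\label{eq:col}
\bE|(M-M')e_k|^2\to0\qquad\text{for }k\ge2,
\end{equation}
where the left side does not depend on $k$. This lets us transfer statements about one column from $M$ to $M'$. We also introduce $a^\circ$, the vector obtained by centering $(a_k\one_{\{|a_k|\le\eps_N\}})_k$. It satisfies $|a_k^\circ|\le2\eps_N$ and $\bE(a_k^\circ)^2\le t/N$. For every deterministic matrix $B$,
\begin{equation}\label{eq:circ}
\bE_a|B(a-a^\circ)|^2=o(\|B\|_F^2/N).
\end{equation}
The next lemma shows that the Frobenius norm of $M'$ is not carried by a few eigenvalues, columns or off-diagonal entries of a column.

\begin{lemma}\label{lm:deloc}
Let $Y_k'=|M'e_k|^2$ and $L=2/(1-t\mu)$. Then
\[ \frac1N\bE\|M'\|_\op^2\to0,\qquad\bE Y_2'\one_{\{Y_2'>L\}}\to0,\qquad\max_{k\ge3}|m'_{2k}|\to0\ \text{ in probability}. \]
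\end{lemma}

\begin{proof}
Put $Q=M/(\sqrt NS)$ and $V=\tr(MQM)/N$, and define $Q'$ and $V'$ likewise. The function $\chi=\|Q-Q'\|_F\le2$ satisfies $S'\chi\le2\|M-M'\|_F/\sqrt N$. Hence $\bE S'^2\chi\to0$, and
\[ \bE|V-V'|\le\bE(S+S')\|M-M'\|_F/\sqrt N+\bE S'^2\chi\to0 . \]
The derivative
\[ \partial_{a_k}M=\big\langle(\sigma-m)(\sigma-m)^T(\sigma_1\sigma_k-\langle\sigma_1\sigma_k\rangle)\big\rangle \]
lies between $-2M$ and $2M$. So $\|\partial_{a_k}M\|_F\le2\|M\|_F$, and $\chi$ is $C$-Lipschitz in each $a_k$. By Lemma \ref{lm:quad}(a) and Cauchy--Schwarz, $\bE\chi\,(1+|M'a|^2)\to0$. With \eqref{eq:cav}, $Q'e_1=0$ and \eqref{eq:Q}, we get
\[ \bE V=\bE\,Me_1\cdot QMe_1=\bE D_*^2\,a\cdot M'Q'M'a+o(1)=t\mu\,\bE V+o(1). \]
So $\bE V$ and $\bE V'$ tend to zero. From $\|M'\|_\op^3\le\tr M'^3=N^{3/2}S'V'$ and H\"older's inequality,
\[ \bE\|M'\|_\op^2/N\le(\bE S'^2)^{1/3}(\bE V')^{2/3}\to0 . \]

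Next, the $L^2(\bE_a)$ norm of $|M'a|^2-\sum_ka_k^2Y_k'$ is at most $C\|M'^2\|_F/N\le CS'\|M'\|_\op/\sqrt N$, which tends to zero in $L^1$. Truncating at $\eps_N$ and using \eqref{eq:lln}, we also have $\sum_ka_k^2(m'_{kk})^2\to t\mu$ in $L^1$. By \eqref{eq:cav},
\[ |Me_1|^2-\frac{m_{11}^2}{1-t\mu}=\sum_{k\ge2}D_*^2a_k^2\Big(Y_k'-\frac{(m'_{kk})^2}{1-t\mu}\Big)+o_{L^1}(1). \]
Let $\Delta=\bE|Y_2'-(m'_{22})^2/(1-t\mu)|$, which is bounded. The left side above has $L^1$ norm $\Delta+o(1)$ by \eqref{eq:col}, and $\bE_aD_*^2a_k^2=(t\mu+o(1))/N$. Therefore $\Delta\le t\mu\Delta+o(1)$, and $\bE Y_2'\one_{\{Y_2'>L\}}\le2\Delta\to0$.

Finally, since $|m'_{kl}|\le1$ and $Y_l'\le\|M'\|_\op^2$,
\[ \bE_a\sum_l(M'a^\circ)_l^4\le\frac{3t^2}{N^2}\sum_lY_l'^2+\frac{4t\eps_N^2}N\|M'\|_F^2\le CS'^2\Big(\frac{\|M'\|_\op^2}N+\eps_N^2\Big). \]
The right side tends to zero in probability. By \eqref{eq:circ} and \eqref{eq:cav}, so does $\max_{k\ge2}|m_{1k}|$. Symmetry and \eqref{eq:col} give the last claim.
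\end{proof}

\section{Limiting Distribution of the Cavity Fields}\label{sec:law}

Let $\phi(z)=e^{iz}-1-iz$ and, for a real vector $w$, let $\Phi(w)=\sum_l\phi(w_l)$. Since $|\phi'(z)|\le|z|$,
\begin{equation}\label{eq:Phi}
|\Phi(w)-\Phi(\tilde w)|\le|w-\tilde w|\,(|w|+|\tilde w|).
\end{equation}
The counterpart of $\Phi$ for independent paths is
\[ \psi(\lambda)=\sum_{n\ge0}N^nE\phi(\lambda g_1D_1\cdots g_nD_n), \]
where the term $n=0$ is $\phi(\lambda)$. It satisfies $\psi(0)=0$ and
\begin{equation}\label{eq:psi}
\psi(\lambda)=\phi(\lambda)+NE\psi(\lambda gD),\qquad|\psi'(\lambda)|\le|\lambda|/(1-t\mu).
\end{equation}
We compare $\Phi$ and $\psi$ in a weighted supremum norm of the kind used for characteristic functions in \cite{GTW}.

\begin{lemma}\label{lm:fourier}
Let $0<\lambda_N=o(\sqrt N)$. Then
\[ \Delta_N=\sup_{0<|\lambda|\le\lambda_N}\lambda^{-2}\,\bE\big|\Phi(\lambda M'e_2)-\psi(\lambda m'_{22})\big|\to0 . \]
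\end{lemma}

\begin{proof}
The expectation in the statement is at most $C\lambda^2$ for all real $\lambda$, so $\Delta_N$ is bounded. All errors below are uniform in $0<|\lambda|\le\lambda_N$.

\emph{Step 1: additivity.} We claim that
\begin{equation}\label{eq:add}
\Phi(\lambda M'a)=\sum_{k\ge2}E\,\Phi(\lambda gM'e_k)+o_{L^1}(\lambda^2).
\end{equation}
Let $B$ be obtained from $M'$ by setting to zero the rows and columns with $Y_k'>L$. Its rows and columns have squared norm at most $L$, and $\|B\|_\op\le\|M'\|_\op$. By Lemma \ref{lm:deloc}, $\bE\|M'-B\|_F^2=o(N)$. By \eqref{eq:Phi}, it suffices to prove \eqref{eq:add} with $B$ in place of $M'$.

Put $F(a)=\Phi(\lambda Ba)$ and $z_{lk}=E\phi(\lambda gB_{lk})$. Then $\sum_k|z_{lk}|\le C\lambda^2/N=o(1)$. As $a$ is centered,
\[ \bE_aF(a)=\sum_l\Big(\prod_k(1+z_{lk})-1\Big)=\sum_{k,l}z_{lk}+O(\lambda^4/N)=\sum_kE\,\Phi(\lambda gBe_k)+o(\lambda^2). \]
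It remains to bound the fluctuations of $F(a)$. By \eqref{eq:circ} and \eqref{eq:Phi}, $\bE_a|F(a)-F(a^\circ)|=o(\lambda^2)$. Moreover,
\[ |\nabla F(a)|\le\lambda^2\|B\|_\op|Ba|,\qquad|\partial_k^2F|\le L\lambda^2 . \]
Let $a^{\circ,k}$ be $a^\circ$ with its $k$-th coordinate set to zero. The Efron--Stein inequality and Taylor's formula give
\begin{align*}
\mathrm{Var}_aF(a^\circ)&\le\sum_k\bE_a|F(a^\circ)-F(a^{\circ,k})|^2\le\frac{2t}N\sum_k\bE_a|\partial_kF(a^{\circ,k})|^2+C\lambda^4\eps_N^2\\
&\le\frac CN\bE_a|\nabla F(a^\circ)|^2+o(\lambda^4)\le C\lambda^4\,\frac{\|M'\|_\op^2}N+o(\lambda^4).
\end{align*}
Lemma \ref{lm:deloc} now yields \eqref{eq:add}.

\emph{Step 2: the recursion.} Define
\[ G(\lambda)=\Phi\big(\lambda(e_1+M'a)\big)-\psi(\lambda),\qquad\cE(\lambda)=\sum_{k\ge2}E\big[\Phi(\lambda gM'e_k)-\psi(\lambda gm'_{kk})\big]. \]
Note that $\cE$ does not depend on $a$. Splitting according to whether $|g|\le1$ and using \eqref{eq:lind}, we get
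\begin{equation}\label{eq:E}
\bE|\cE(\lambda)|\le\lambda^2(t\Delta_N+o(1)).
\end{equation}
The functions $z\mapsto\lambda^{-2}NE\psi(\lambda gz)$ are uniformly bounded and Lipschitz on $[0,1]$. By \eqref{eq:lln} and \eqref{eq:psi},
\[ \sum_{k\ge2}E\psi(\lambda gm'_{kk})=\psi(\lambda)-\phi(\lambda)+o_{L^1}(\lambda^2). \]
Since $\Phi(\lambda(e_1+M'a))=\phi(\lambda)+\Phi(\lambda M'a)$, it follows from \eqref{eq:add} that $G(\lambda)=\cE(\lambda)+o_{L^1}(\lambda^2)$.

\emph{Step 3: contraction.} By \eqref{eq:col}, symmetry, \eqref{eq:cav}, \eqref{eq:Phi} and \eqref{eq:psi},
\[ \bE\big|\Phi(\lambda M'e_2)-\psi(\lambda m'_{22})\big|=\bE\big|\Phi(\lambda Me_1)-\psi(\lambda m_{11})\big|+o(\lambda^2)=\bE|G(\lambda D_*)|+o(\lambda^2). \]
As $D_*$ depends on $a$, we discretize it. Fix an integer $J\ge1$. Let $f_0,\dots,f_J$ be a Lipschitz partition of unity on $[0,1]$, with $f_j$ supported within distance $1/J$ of $j/J$. The map $z\mapsto G(\lambda z)$ has Lipschitz constant at most $C\lambda^2(1+|M'a|^2)$ on $[0,1]$. Also $\bE_af_j(D_*)=Ef_j(D)+o(1)$ by Lemma \ref{lm:quad}(b). Using Step 2,
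\begin{align*}
\bE|G(\lambda D_*)|&\le\sum_j\bE f_j(D_*)|\cE(\lambda j/J)|+C\lambda^2/J+o(\lambda^2)\\
&\le\lambda^2\Big(t\Delta_N\sum_j(j/J)^2Ef_j(D)+C/J+o(1)\Big).
\end{align*}
The last sum is at most $\mu+2/J$. Hence $(1-t\mu)\limsup_N\Delta_N\le C/J$ for every $J$.
\end{proof}

\begin{proof}[Proof of Prop.\ \ref{prop:law}]
Put $w=M'e_2$, so that $(M'a)_2=a\cdot w$ and $w_2=m_{22}'$. We show that for fixed $\alpha,\theta\in\bR$
\begin{equation}\label{eq:char}
\bE_ae^{i\alpha a\cdot m'+i\theta\sqrt Na\cdot w}-e^{-\alpha^2tq/2}\,Ee^{i\theta w_2\cT_N}\to0\quad\text{in probability}.
\end{equation}
Fourier inversion and dominated convergence then give the proposition for $F\in C_c^\infty(\bR^2)$. All variables involved have bounded second moments, so it extends to bounded continuous $F$.

The first term in \eqref{eq:char} is a product over $k\ge2$. The factor $k=2$ equals $Ee^{i\theta w_2T_0}+o(1)$. The other factors are $1+z_k$, where
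\[ z_k=E\phi\big(g(\alpha m_k'+\theta\sqrt Nw_k)\big),\qquad|z_k|\le C(N^{-1}+w_k^2). \]
For complex numbers with $|1+z_k|\le1$ one has
\begin{equation}\label{eq:prod}
\Big|\prod_k(1+z_k)-\exp\sum_kz_k\Big|\le\sum_k|z_k|^2 .
\end{equation}
Here $\sum_{k\ge3}|z_k|^2\to0$ in probability, by Lemma \ref{lm:deloc} and $\bE|w|^2\le C$.

To evaluate $\sum_{k\ge3}z_k$, we use that for real $y,z$
\[ \phi(y+z)-\phi(y)-\phi(z)=(e^{iy}-1)(e^{iz}-1)=-yz+O\big(|yz|\min(1,|y|+|z|)\big). \]
Take $y=\alpha gm_k'$ and $z=\theta\sqrt Ngw_k$. The total contribution of the error terms is at most
\[ C\,E\big[g^2\min(1,|g|)\big]\sum_k\sqrt N|w_k|\big(1+\sqrt N|w_k|\big)=o(1)\,(|w|+|w|^2). \]
The terms $-yz$ contribute $-\alpha\theta t\,\hat m'\cdot w+o(1)$. This is negligible, because $\bE(\hat m'\cdot w)^2=\bE|M'\hat m'|^2/(N-1)\to0$ by symmetry and \eqref{eq:rho}. The terms $\phi(y)$ contribute $-\alpha^2tq/2+o(1)$, by \eqref{eq:lind} and regularity.

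For the terms $\phi(z)$, apply Lemma \ref{lm:fourier} with $\lambda_N=(1+|\theta|)\eps_N\sqrt N$ on the event $|g|\le\eps_N$. Its complement contributes at most $CNEg^2\one_{\{|g|>\eps_N\}}=o(1)$ in $L^1$. Thus
\[ \sum_{k\ge3}E\phi(\theta\sqrt Ngw_k)=E(\psi-\phi)(\theta\sqrt Ngw_2)+o_{L^1}(1)=\sum_{n\ge1}\zeta_n+o_{L^1}(1), \]
where
\[ \zeta_n=N^nE\phi\big(\theta w_2\sqrt Ng_0D_1g_1\cdots D_ng_n\big),\qquad|\zeta_n|\le\theta^2t(t\mu)^n . \]
Finally, $Ee^{i\theta w_2T_n}=(1+\zeta_n/N^n)^{N^n}$. By \eqref{eq:prod}, the product of these numbers over $n\ge1$ differs from $\exp\sum_{n\ge1}\zeta_n$ by at most $\sum_{n\ge1}|\zeta_n|^2/N^n=O(1/N)$. This proves \eqref{eq:char}.
\end{proof}

\end{document}
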